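# A Square-Root Law for Auto-bidding with Budget Constraints and Value Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study value-maximizing auto-bidders with return-on-spend (ROS) and budget constraints. Each query is sold separately, by an auction that sees no budgets but has a prediction in $[\gamma v,v]$ of each bidder's value $v$, for a known $\gamma<1$. Without budgets, reserves and boosts are known to give a price of anarchy (PoA) of $1+O(1-\gamma)$. We show that with budgets, the second-price auction with positive reserves and with boosts, both proportional to the predictions, has PoA at least $2$ for every $\gamma<1$.

Our main result is a randomized truthful auction that always has a pure equilibrium and, up to an arbitrarily small error, has PoA at most $1+2\sqrt{1-\gamma}$. This holds for any number of bidders and any budgets. As $\gamma\to1$ the bound improves to $1+(c+o(1))\sqrt{1-\gamma}$, where $c\approx1.097$. We prove a matching lower bound, including the constant $c$, for mixed equilibria of anonymous continuous auctions in which bidders can opt out. It applies if the auction is truthful, if it is a pay-your-bid auction in which outbidding a rival secures a fixed fraction of its winning probability, or if bidders do not observe who their rivals are. Finally, under pure uniform bidding, the optimal PoA of anonymous monotone pay-your-bid auctions is exactly $1+1/\sum_{k\ge0}\gamma^{k(k+1)/2}$.

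## 1 Introduction

An auto-bidder buys ad slots for an advertiser who has specified only a goal and some constraints. In the standard model, it maximizes total value over many queries while spending at most that value (the ROS constraint) and at most a budget. An auction is judged by its price of anarchy (PoA), the worst ratio between the optimal liquid welfare and the liquid welfare of an equilibrium.

Liaw, Mehta and Zhu [15] showed how much budgets change this problem. With $n$ bidders, a deterministic allocation can lose a factor of $n$, while a randomized quasi-proportional first-price auction brings the PoA down to $2$ in the limit. Lower bounds in closely related models [6, 14] indicate that going substantially below $2$ with many bidders requires more information than bids.

Platforms have such information, since they predict the value of each query to each advertiser. Suppose each prediction lies between $\gamma$ times the value and the value. Without budgets, Balseiro et al. [3] use the predictions as reserves and boosts and obtain a PoA of $2/(1+\gamma)$. With budgets, even exact values do not identify the right winner of a query, because that depends on what each bidder could buy elsewhere. Deng et al. [10] handle budgets by computing boosts from a benchmark allocation, but a good benchmark requires knowledge of the whole market. This leaves three questions.

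- Can an auction that sees one query at a time, and never sees a budget, use value predictions to get below $2$?
- Does the loss vanish as the predictions become exact, and at what rate?
- Do non-truthful payments or uniform bidding improve that rate?

### 1.1 Our contributions

Write $\delta=1-\gamma$. Let $\psi(\gamma)=\sum_{k\ge0}\gamma^{k(k+1)/2}$, and let $c\approx1.097$ solve $c\int_0^c e^{-y^2/2}\,dy=1$. Table 1 summarizes the results.

We first show that the standard use of predictions fails. A second-price auction with proportional boosts and positive proportional reserves has PoA at least $2$ for every $\gamma<1$ (Theorem 3.1).

We then introduce the *ladder auction*. It replaces a single reserve with a sequence of rungs below the prediction, and discounts a bid more heavily the lower its rung. The auction is truthful and always has a pure equilibrium. Up to an arbitrarily small error, its PoA is at most $1+E(\gamma)$ for an explicit function $E$ (Theorem 4.1). We have $E(\gamma)<1$ and $E(\gamma)\le2\sqrt\delta$ for all $\gamma\in(0,1)$, and $E(\gamma)\le(c+o(1))\sqrt\delta$ as $\gamma\to1$. For example, the PoA is below $1.35$ at $\gamma=0.9$ and below $1.11$ at $\gamma=0.99$. The benchmark is the optimal randomized allocation, and values may be arbitrarily large compared with budgets. The guarantee extends to position auctions.

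Next, we show that the square root is necessary and that $c$ is the right constant (Theorem 5.1). This bound concerns mixed equilibria of anonymous continuous auctions with an opt-out bid. It covers all such auctions when bidders do not observe who their rivals are. Under complete information, it covers truthful auctions and a broad class of pay-your-bid auctions. In these settings, budgets raise the cost of a prediction error $\delta$ from $O(\delta)$ to $\Theta(\sqrt\delta)$.

Finally, we determine the optimal PoA of anonymous monotone pay-your-bid auctions under pure uniform bidding, for every $\gamma$ (Theorem 5.4). It is $1+1/\psi(\gamma)$, which is about $1+0.798\sqrt\delta$ for small $\delta$. Uniform bidding therefore improves the constant but not the rate.

**Table 1.** Price of anarchy with $\gamma$-accurate predictions. Our upper bounds hold up to an arbitrarily small error.

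| Setting | Lower bound | Upper bound |
|---|---|---|
| ROS only | – | $2/(1+\gamma)$ [3] |
| ROS + budget, proportional reserves and boosts | $2$ (Thm 3.1) | – |
| ROS + budget, classes of Thm 5.1, all $\gamma$ | $1+1/\psi(\gamma)$ (Thm 5.1) | $1+E(\gamma)$ (Thm 4.1) |
| ROS + budget, classes of Thm 5.1, $\gamma\to1$ | $1+(c-o(1))\sqrt\delta$ | $1+(c+o(1))\sqrt\delta$ |
| ROS + budget, uniform bidding, class of Thm 5.4 | $1+1/\psi(\gamma)$ | $1+1/\psi(\gamma)$ |

The square root comes from two opposing effects. To steer a budget-constrained bidder away from contested queries, the auction must sell uncontested ones at a discount. A discount of $a$ costs about $a$ in welfare, since the bidder then consumes more value than its budget accounts for. On the other hand, prediction errors blur bids by a relative amount $\delta$, so a price range of width $a$ distinguishes only about $a/\delta$ levels of budget pressure. An improving chain of reallocations through that many bidders can then survive, at a cost of about $\delta/a$. The two costs balance at $a\approx\sqrt\delta$.

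### 1.2 Related works

Liquid welfare was introduced by Dobzinski and Paes Leme [11]. Aggarwal et al. [1] formulated the auto-bidding model, showed that uniform bidding is essentially optimal in truthful auctions, and proved a PoA of $2$. Mehta [17] and Liaw et al. [14] improved on $2$ for two bidders by randomizing. Our model is that of [15] with predictions added. We also take from [15] the lesson that budgets call for a slightly randomized allocation. The factor $2$ recurs for pacing dynamics [16] and pacing equilibria [2]. See Kroll et al. [13] for recent tight guarantees for auctions with budgets.

The prediction model is due to Balseiro et al. [3], whose bidders have no budgets. Deng et al. [9] derive individual guarantees from similar advice. Colini-Baldeschi et al. [7] analyze first-price auctions with reserves calibrated to each query's winner in the optimal allocation. The closest result with budgets is that of Deng et al. [10], whose auction approaches the welfare of a benchmark allocation supplied to it. To our knowledge, no earlier auction approaches optimal liquid welfare under budgets using only per-query value predictions.

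Several of our tools have precedents. Discounting bids, and certifying efficiency with one dual weight per budget, come from the AdWords problem [18, 5]. There the discount depends on the budget spent so far, whereas ours is inferred from the bid. Random perturbations were used to smooth pacing games in [4, 8]. Our lower bound uses crowds of identical bidders, as in [17, 14], and chooses budgets so that a given profile stays in equilibrium, as in [6].

## 2 Preliminaries

There is a finite set $A$ of bidders and a finite set $Q$ of single-slot queries. Bidder $i$ has a budget $B_i\in[0,\infty]$ and values $v_{i,j}\ge0$. If it wins query $j$ with probability $\pi_{i,j}$ and pays $p_{i,j}\ge0$ in expectation, then its value is $V_i=\sum_j\pi_{i,j}v_{i,j}$ and its spend is $C_i=\sum_jp_{i,j}$. It maximizes $V_i$ subject to

$$C_i\le B_i\quad\text{(Budget)},\qquad C_i\le V_i\quad\text{(ROS)}.$$

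The liquid welfare is $\mathrm{LW}=\sum_i\min\{B_i,V_i\}$. We write $\mathrm{OPT}$ for its maximum over all $\pi\ge0$ with $\sum_i\pi_{i,j}\le1$ for every $j$.

### 2.1 Auctions with predictions

Fix $\gamma\in(0,1)$, and let $\kappa=1/\gamma$ and $\delta=1-\gamma$. An instance includes *$\gamma$-accurate predictions* $s_{i,j}$, meaning that $\gamma v_{i,j}\le s_{i,j}\le v_{i,j}$. The *participants* of query $j$ are the bidders with $s_{i,j}>0$. An *auction* is a rule, applied to each query separately, that maps the participants' predictions and bids to winning probabilities and expected payments. It may depend on $\gamma$. We use the following properties.

- **Anonymous:** permuting the participants, together with their predictions and bids, permutes the outcome.
- **Regular:** the auction is anonymous, its bid sets are compact metric spaces, its outcome is continuous in the bids, and some bid guarantees a zero payment. Continuity is automatic for finite bid sets.
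- **Truthful:** for every $t>0$, each participant has a *dominant bid*, which maximizes $t\pi-p$ whatever the others bid.
- **Pay-your-bid:** bids are nonnegative numbers, a participant with prediction $s$ may bid anything in $[0,\kappa s]$, and the winner pays its bid. Such an auction is *monotone* if a participant's winning probability is non-decreasing in its own bid.
- **Contestable:** the auction is pay-your-bid, and there is a constant $\omega>0$ with the following property when all predictions are equal. If a participant changes its bid to at least the bid of a rival, then it wins with at least $\omega$ times the probability that the rival had before the change.

For example, the pay-your-bid rule $\pi_i=f(b_i)/(1+\sum_{i'}f(b_{i'}))$ is contestable with $\omega=1/2$ for every non-decreasing $f\ge0$. This includes the quasi-proportional auction of [15] with an arbitrarily small dummy bid.

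Our bounds use the quantities

$$\psi_K(\gamma)=\sum_{k=0}^K\gamma^{k(k+1)/2},\qquad E(\gamma)=\min_{K\ge0}\ \max\Big\{\frac1{\psi_K(\gamma)},\ 1-\gamma^{K+1}\Big\}.$$

Thus $\psi=\lim_K\psi_K$. Let $\Phi(u)=\int_0^ue^{-y^2/2}\,dy$, so that $c\,\Phi(c)=1$.

**Lemma 2.1.** *For all $\gamma$, we have $E(\gamma)<1$ and $0.44\sqrt\delta\le1/\psi(\gamma)\le E(\gamma)\le2\sqrt\delta$. If $\gamma\to1$ and $K\sqrt\delta\to u$, then*

$$\sqrt\delta\,\psi_K(\gamma)\to\Phi(u),\qquad(1-\gamma^{K+1})/\sqrt\delta\to u.$$

*Moreover, $E(\gamma)\le(c+o(1))\sqrt\delta$ and $1/\psi(\gamma)=(\sqrt{2/\pi}+o(1))\sqrt\delta$.*

*Proof.* Taking $K=1$ gives $E(\gamma)<1$, and $\psi_K\le\psi$ gives $1/\psi\le E$. Since $\gamma^{k(k+1)/2}\le e^{-\delta k^2/2}$, we have $\psi(\gamma)\le1+\sqrt{\pi/(2\delta)}\le2.26/\sqrt\delta$.

Now take $K+1=\lceil\delta^{-1/2}\rceil$. Then $1-\gamma^{K+1}\le(K+1)\delta\le2\sqrt\delta$. Bernoulli's inequality gives

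$$\psi_K(\gamma)\ge(K+1)\big(1-\delta K(K+2)/6\big)\ge(K+1)/2\ge1/(2\sqrt\delta).$$

The limits for $\psi_K$ and $\psi$ are Riemann sums with step $\sqrt\delta$, dominated by the Gaussian bound above. The limit for $1-\gamma^{K+1}$ is a first-order expansion. The asymptotic bound on $E$ is the case $u=c$. ∎

### 2.2 Equilibrium

A strategy specifies a distribution over bids for each query, and bidders randomize independently. A profile is an *equilibrium* if every bidder satisfies both constraints in expectation, and no bidder has a deviation that satisfies both constraints and gives more value. The PoA of an auction is the supremum of $\mathrm{OPT}/\mathrm{LW}$ over all equilibria of all instances with $\gamma$-accurate predictions.

We consider two information models. Under *complete information*, which is the default and the model of [15], a bidder may treat every query differently. Under *private information*, it does not observe who its rivals are. Formally, it must use the same bid distribution on two queries whenever its value, its prediction and the multiset of participants' predictions coincide.

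## 3 Second-Price Auction with Reserves and Boosts

Fix $r\in(0,1]$ and $z\ge0$. The second-price auction with proportional reserves and boosts ranks participants by $b_{i,j}+zs_{i,j}$. The top participant wins if $b_{i,j}\ge rs_{i,j}$, and pays its threshold bid.

**Theorem 3.1.** *For every $\gamma<1$, $r\in(0,1]$ and $z\ge0$, this auction has PoA at least $2$.*

*Proof.* There are two bidders and two queries. Bidder 1 has no budget constraint and participates only in query 1, with value and prediction $1$. Bidder 2 has budget $1$, prediction $1/r$ on both queries, and values $\kappa/r$ and $1/r$.

Let bidder 1 bid $1$. Let bidder 2 bid $\mu$ times its values, where $\gamma r<\mu<r$. Bidder 2 then bids above $1$ on query 1 and below $1$ on query 2. Its price is $1$ on each query, so it wins only query 1, and this is the best use of its budget. Bidder 1 would have to pay more than its value to win. The profile is therefore an equilibrium with $\mathrm{LW}=1$. Giving query $i$ to bidder $i$ yields liquid welfare $2$. ∎

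The reserve makes the contested and uncontested queries equally expensive for bidder 2, so an arbitrarily small prediction error decides which one it takes.

## 4 Ladder Auction

The auction has parameters $K\ge0$ and $\eta\in(0,1)$. Let $\theta=\gamma/(1+\eta)$, and define

$$g_{K+1}=0,\qquad g_{k-1}=\frac1{\psi_K(\theta)}+\theta^kg_k\quad(1\le k\le K+1).\tag{1}$$

Unrolling the recursion gives $g_0=1$, and downward induction gives $g_0\ge g_1\ge\dots\ge g_{K+1}$. The *discount* is the non-decreasing, right-continuous function

$$g(t)=\begin{cases}1&t\ge1,\\ g_k&\theta^k\le t<\theta^{k-1},\quad 1\le k\le K,\\ 0&t<\theta^K.\end{cases}$$

On each query, participant $i$ bids $b_i\in[0,\kappa s_i]$. The slot is allocated as follows.

- With probability $1-\eta$ (the *main branch*), draw independent $Z_i$ uniformly from $[1,1+\eta]$. Participant $i$ has score $\sigma_i=Z_ib_i\cdot g(Z_ib_i/s_i)$. A participant wins if its score is positive and strictly highest.
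- With probability $\eta$, choose a participant $i$ uniformly and a threshold uniformly from $[0,\kappa s_i]$. Participant $i$ wins if its bid reaches the threshold.

The winner pays the infimum of the bids with which it would have won under the same random draws.

**Theorem 4.1.** *The ladder auction is regular and truthful. Let $\varepsilon=\max\{1/\psi_K(\theta),\,1-\theta^{K+1}\}$. In either information model, every instance with $\gamma$-accurate predictions has a pure equilibrium, and every equilibrium satisfies*

$$\mathrm{OPT}\le\frac{1+\eta}{1-\eta}\,(1+\varepsilon)\,\mathrm{LW}.$$

*In particular, for every $\zeta>0$, suitable $K$ and $\eta$ give PoA at most $1+E(\gamma)+\zeta$.*

*Proof.* Fix the bids on a query. Almost surely, no positive scores are tied and no ratio $Z_ib_i/s_i$ is a discontinuity of $g$. By dominated convergence, winning probabilities are continuous in all the bids. The second branch makes them strictly increasing in a participant's own bid.

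Threshold payments satisfy Myerson's identity $p(b)=b\pi(b)-\int_0^b\pi$ [19]. Hence payments are continuous and $p(b)\le b\pi(b)$. Moreover,

$$t\pi(b)-p(b)=(t-b)\pi(b)+\int_0^b\pi$$

has the unique maximizer $b=\min\{t,\kappa s\}$. This proves regularity and truthfulness. The same facts hold in expectation against random rival bids.

We next describe the equilibria, adapting the uniform bidding argument of [1].

**Lemma 4.2.** *A pure equilibrium exists. In every equilibrium, each bidder $i$ bids*

$$b_{i,j}=\min\{\mu_iv_{i,j},\ \kappa s_{i,j}\}\tag{2}$$

*for some $\mu_i\in[0,\kappa]$, and $\mu_i<1$ implies $C_i=B_i$.*

*Proof.* Fix the other bidders' strategies. Call $\mu_i$ *tight* if the bids (2) satisfy both constraints and one of the following holds:

1. $\mu_i=\kappa$;
2. $C_i=B_i$;
3. $\mu_i\ge1$ and $C_i=V_i$.

We claim that a tight multiplier gives the unique best response. Consider any other strategy, with value $V'\ge V_i$ and spend $C'$. In case 1 there is no such strategy, since all bids in (2) are at their caps. Otherwise, since (2) uniquely maximizes $\mu_iV-C$, we have $C'-C_i>\mu_i(V'-V_i)\ge0$. In case 2 this gives $C'>B_i$. In case 3 it gives $C'-V'>(\mu_i-1)(V'-V_i)\ge0$. The other strategy is infeasible in both cases, which proves the claim.

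To find tight multipliers, let

$$h_i=\min\{B_i-C_i,\ V_i-C_i+(1-\mu_i)^+\},$$

and map $\mu_i$ to the point of $[0,\kappa]$ closest to $\mu_i+h_i$. This map is continuous. At a fixed point we have $h_i\ge0$, where for $\mu_i=0$ we use $C_i=0$. We also have $h_i=0$ unless $\mu_i=\kappa$. If $\mu_i<1$, then $C_i\le\mu_iV_i$, so ROS holds and the second term in $h_i$ is positive. Hence every fixed point is tight.

Applying Brouwer's theorem to all bidders at once gives a pure equilibrium. Applying it to one bidder shows that every best response has the stated form. The bids (2) are allowed under private information, so the argument covers both models. ∎

Fix an equilibrium. As in [15], we split the bidders into

$$A_B=\{i: B_i\le V_i\}\quad\text{and}\quad A_{\bar B}=A\setminus A_B.$$

A bidder in $A_{\bar B}$ has $C_i\le V_i<B_i$, and hence $\mu_i\ge1$. We give it weight $w_i=1$. For $i\in A_B$, let $k_i$ be the least $k\in\{1,\dots,K\}$ with $\mu_i\ge\theta^k$, or $K+1$ if there is none. Its weight is

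$$w_i=(g_{k_i-1}-\varepsilon)^+\le1-\varepsilon.$$

Since $\min\{B,V\}\le wV+(1-w)B$ for $w\in[0,1]$, and each query has one slot,

$$\mathrm{OPT}\le\sum_{j\in Q}\max_iw_iv_{i,j}+\sum_{i\in A_B}(1-w_i)B_i.\tag{3}$$

The next two lemmas charge the first sum to the winners. They concern one query and one realization of the main branch, so we drop the index $j$.

**Lemma 4.3.** *Every participant has $\sigma_i\ge w_iv_i$. Every participant in $A_B$ has $g(Z_ib_i/s_i)\le\varepsilon+w_i$.*

*Proof.* Because $v_i\le\kappa s_i$, we have $Z_ib_i\ge\min\{\mu_i,1\}\,v_i$. For $i\in A_{\bar B}$, this gives $Z_ib_i\ge v_i\ge s_i$, and so $\sigma_i\ge v_i$.

Let $i\in A_B$ and $k=k_i$. By (1) and $\varepsilon\ge1/\psi_K(\theta)$, we have $w_i\le\theta^kg_k$. If $k=K+1$, then $w_i=0$. Otherwise $Z_ib_i\ge\theta^kv_i\ge\theta^ks_i$, so $\sigma_i\ge\theta^kg_kv_i\ge w_iv_i$.

For the second claim, it suffices to show that $g(Z_ib_i/s_i)\le g_{k-1}$. This is trivial for $k=1$. For $k\ge2$ we have $\mu_i<\theta^{k-1}$, and therefore

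$$Z_ib_i/s_i\le(1+\eta)\kappa\mu_i=\mu_i/\theta<\theta^{k-2}.$$

The discount at such a ratio is at most $g_{k-1}$. ∎

**Lemma 4.4.** *Suppose $i$ wins at price $q$, and let $P$ be the highest rival score, or $0$ if there is no rival. Then*

$$\max\{P,\,w_iv_i\}\le\begin{cases}(1+\eta)(\varepsilon+w_i)\,q& i\in A_B,\\ (1+\eta)\,q+\varepsilon v_i& i\in A_{\bar B}.\end{cases}$$

*Proof.* Let $y=Z_iq=\inf\{y':y'g(y'/s_i)>P\}$. Then $y\le Z_ib_i$ and $y\le(1+\eta)q$. Right-continuity gives $P\le y\,g(y/s_i)$. Since $g$ vanishes below $\theta^K$,

$$y\ge\theta^Ks_i\ge\theta^{K+1}v_i\ge(1-\varepsilon)v_i.$$

If $i\in A_{\bar B}$, then $P\le y$ and $v_i\le y+\varepsilon v_i$, as required.

If $i\in A_B$, then Lemma 4.3 gives $P\le(\varepsilon+w_i)y$. Also, $w_i\le1-\varepsilon$ implies $w_i\le(\varepsilon+w_i)(1-\varepsilon)$, so $w_iv_i\le(\varepsilon+w_i)y$. ∎

We can now finish the proof of Theorem 4.1. By Lemma 4.3, every loser has $w_{i'}v_{i'}\le P$. Thus Lemma 4.4 bounds $\max_{i'}w_{i'}v_{i'}$ whenever there is a winner. If there is no winner, then almost surely all scores are zero, and so is this maximum. Taking expectations and summing over queries,

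$$(1-\eta)\sum_j\max_iw_iv_{i,j}\le(1+\eta)\sum_{i\in A_B}(\varepsilon+w_i)C_i+\sum_{i\in A_{\bar B}}\big((1+\eta)C_i+\varepsilon V_i\big).$$

Substitute this into (3), using $C_i\le B_i$ on $A_B$ and $C_i\le V_i$ on $A_{\bar B}$. The weights cancel, and we obtain

$$\mathrm{OPT}\le\frac{1+\eta}{1-\eta}(1+\varepsilon)\Big(\sum_{i\in A_B}B_i+\sum_{i\in A_{\bar B}}V_i\Big)=\frac{1+\eta}{1-\eta}(1+\varepsilon)\,\mathrm{LW}.$$

For the last assertion, take the $K$ that attains $E(\gamma)$ and let $\eta\to0$. ∎

**Position auctions.** The theorem extends to queries with click rates $1\ge a_1\ge a_2\ge\cdots$, where $a_1>0$. The main branch assigns slots in order of positive score, the second branch offers the top slot, and payments follow Myerson's identity. Lemma 4.2 is unchanged.

Both the main branch and the optimum decompose into allocations of $\ell$ identical slots, with weights $a_\ell-a_{\ell+1}$. Fix $\ell$. Let $W$ be the set of winners, and let $P$ be the $(\ell+1)$-st highest score, or $0$ if there is none. Then $P$ determines each winner's threshold. Losers have $w_iv_i\le P$, and almost surely $|W|=\ell$ when $P>0$. Hence every set $O$ of at most $\ell$ bidders satisfies

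$$\sum_{i\in O}w_iv_i\le\sum_{i\in W}\max\{P,w_iv_i\}.$$

Lemma 4.4 bounds each term, and the summation proceeds as before.

## 5 General Auctions

We now show that the rate of Theorem 4.1, and its leading constant, cannot be improved in three settings.

**Theorem 5.1.** *Consider a regular auction, and suppose that one of the following holds:*

- *(a) bidders have private information;*
- *(b) bidders have complete information and the auction is truthful;*
- *(c) bidders have complete information and the auction is contestable.*

*Then its PoA is at least $1+1/\psi(\gamma)$. As $\gamma\to1$, its PoA is also at least $1+(c-o(1))\sqrt\delta$, where the error term depends only on $\gamma$.*

*Proof.* In our instances, every participant has prediction $1$ and value $1$ or $\kappa$. Call a query *lone* if it has one participant. Let $U(t)$ be the maximum of $t\pi-p$ over bids in a lone query, and call a maximizer *$t$-optimal*.

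Write the PoA as $1+\varepsilon$. We may assume $\varepsilon\le1$. Then $U(\kappa)>0$. Indeed, otherwise every lone bid has $p\ge\kappa\pi$, so a single bidder with a single query of value $1$ gets nothing in equilibrium.

We use Glicksberg's theorem [12]: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. It applies to distributions on compact bid sets, with the weak topology.

The construction has two parts. First, bidders without budget constraints, called *roots*, are crowded out of a set of queries. Second, the bidders who crowd them out are attached to a chain of layers, so that every layer could fill its budgets further down the chain.

**Lemma 5.2.** *Fix $\tau\in(1,\kappa)$. There is a sequence of configurations, with $N\to\infty$ and $N/T\to0$, of the following form. There are $T$ top queries, $N$ bidders forming layer 1, and at most $N$ roots. On the top queries in which they participate, layer-1 bidders have value $\kappa$ and roots have value $1$. Each root also has one lone query of value $\kappa$. There are strategies such that:*

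1. *each root plays a best response;*
2. *each layer-1 bidder maximizes the sum of $\tau\pi-p$ over its top queries, and all of them spend the same amount there;*
3. *the roots obtain total value $o(T)$, although all but $o(T)$ top queries have a root as a participant.*

*Proof.* In cases (b) and (c), take one root and $T=N^2$, and let all $N+1$ bidders participate in every top query.

In case (a), take an integer $L\to\infty$, and let $N=L^2$ and $T=L^N$. There are $N$ roots, and the top queries are indexed by $z\in\{1,\dots,L\}^N$. For each $a\le N$, the $a$-th participant of query $z$ is root $a$ if $z_a=1$, and is the $a$-th layer-1 bidder otherwise. At most an $e^{-L}$ fraction of the top queries have no root.

Let $T'$ be the number of top queries of a root, so $T'$ is $T$ or $T/L$. Let $X_R$ and $P_R$ be its average winning probability and payment on them. Its lone query gives surplus at most $\kappa$, so its ROS constraint implies

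$$P_R\le X_R+\kappa/T'.\tag{4}$$

We will show that $X_R=O(1/N)$. The roots' total value is then $O(T/N)+\kappa$ in cases (b) and (c), and $O(T/L)+N\kappa$ in case (a). Both quantities are $o(T)$.

*Case (b).* Let layer 1 submit a dominant bid for $\tau$. The root has a best response, because its feasible strategies form a nonempty compact set. By anonymity, copying layer 1 would give it winning probability at most $1/(N+1)$. Since that bid is dominant, $\tau X_R-P_R\le\tau/(N+1)$. Together with (4), this gives $X_R=O(1/N)$.

*Strategies for cases (a) and (c).* Let layer 1 use a distribution $\beta_1$ on top queries. Let each root use $\beta_R$ on top queries and $\beta_0$ on its lone query, and write $V_R$ and $C_R$ for its value and spend. By Glicksberg's theorem, we can choose these distributions and a number $\lambda\in[0,1]$ so that, simultaneously:

- $\beta_1$ maximizes a layer-1 bidder's average of $\tau\pi-p$;
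- $(\beta_R,\beta_0)$ maximizes a root's $V_R-\lambda C_R$;
- $\lambda$ maximizes $\lambda(C_R-V_R)$.

If $\lambda=1$, then $V_R-C_R\ge U(\kappa)>0$, which contradicts the third condition. So $\lambda<1$, and the third condition gives $C_R\le V_R$ and $\lambda(V_R-C_R)=0$. Any deviation of a root with $C'\le V'$ then satisfies

$$(1-\lambda)V'\le V'-\lambda C'\le V_R-\lambda C_R=(1-\lambda)V_R.$$

Thus the roots play best responses. In case (c), all top queries are identical, so varying the bid distribution across them does not help either type of bidder.

*Case (a).* Averaged over their top queries, roots and layer-1 bidders face the same rivals: $N-1$ independent bids from the mixture $\frac1L\beta_R+(1-\frac1L)\beta_1$. By symmetry, each position wins with probability at most $1/N$ on average. Hence a layer-1 bidder wins with average probability at most $2/N$. It could switch to $\beta_R$, so $\tau X_R-P_R\le2\tau/N$. Together with (4) and $T'\ge N$, this gives $X_R=O(1/N)$.

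*Case (c).* Let $\hat b=(1+\tau)/2$. Split $X_R=x^-+x^+$ according to whether the root bids at most $\hat b$ or more than $\hat b$. A layer-1 bidder's expected $\tau\pi-p$ is at most $\tau/N$ per query. By contestability, bidding $\hat b$ would give it at least $(\tau-\hat b)\,\omega x^-$. Hence $x^-=O(1/N)$. Since $P_R\ge\hat b\,x^+$, inequality (4) gives $(\hat b-1)x^+\le x^-+\kappa/T$. So $x^+=O(1/N)$ as well. ∎

**Lemma 5.3.** *Let $K\ge0$, $\rho\in\{1,\kappa\}$ and $\tau\in(1,\kappa)$. Let $p$ be the payment of a $(\rho\tau\gamma^{K+1})$-optimal lone bid, and let $S_k=\tau^{k+1}\gamma^{k(k+1)/2}$. Then $p<\rho$, and*

$$\frac1\varepsilon\le\sum_{k=0}^{K-1}S_k+S_K\,\frac{\rho}{\rho-p}.$$

*Proof.* Some bid has zero payment, so any strategy that maximizes the expectation of $t\pi-p$ pays at most $t$ times its winning probability. In particular, $p\le\rho\tau\gamma^{K+1}<\rho$.

Start from Lemma 5.2 and add layers $2,\dots,K+1$, each with $N$ bidders. Let $\mu_k=\tau\gamma^k<1$. Each bidder in layer $k$ *owns* $m_k$ new queries, where $m_k$ is chosen below.

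- For $k\le K$, the participants of an owned query are its owner, with value $1$, and all of layer $k+1$, with value $\kappa$. Note that $\mu_k\cdot1=\mu_{k+1}\cdot\kappa$. The participants play a symmetric mixed equilibrium of the game with payoffs $\mu_k\pi-p$, which exists by Glicksberg's theorem. Each wins with probability at most $1/(N+1)$ and pays at most $\mu_k/(N+1)$.
- For $k=K+1$, the owned queries are lone and have value $\rho$. The owner submits the bid in the statement.

These strategies are allowed under private information. A bidder's different types of queries differ in its value or in the number of participants.

Set the budget of each layer bidder equal to its expected spend. A bidder in layer $k$ maximizes $\mu_kV-C$, where for layer 1 we use $\mu_1\kappa=\tau$. So it cannot gain value without exceeding its budget. It also satisfies $C\le\mu_kV\le V$. Hence the profile is an equilibrium, and each layer bidder contributes exactly its budget to $\mathrm{LW}$.

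Let $D_k$ be the total spend of layer $k$ on queries that its members do not own. Let $\rho_k$ and $q_k$ be an owner's value and expected payment on one owned query. For $k=1,\dots,K+1$ in turn, choose

$$m_k=\Big\lfloor\frac{D_k}{N(\rho_k-q_k)}\Big\rfloor+1.$$

A member of layer $k$ has budget $D_k/N+m_kq_k\le m_k\rho_k$, so its own queries suffice to fill its budget. Consider the allocation that gives every owned query to its owner, and gives top queries to roots wherever possible. If $\mathcal B$ is the total budget of all layers, this allocation and Lemma 5.2 show that

$$\mathrm{OPT}\ge\mathcal B+T-o(T),\qquad\mathrm{LW}\le\mathcal B+o(T).$$

It remains to bound $\mathcal B$. Layer $k$ has total budget at most

$$Nm_k\rho_k\le D_k\frac{\rho_k}{\rho_k-q_k}+N\rho_k.$$

For $k\le K$ the fraction is at most $1+1/N$, and for $k=K+1$ it equals $\rho/(\rho-p)$. Moreover, $D_1\le\tau T$ and $D_{k+1}\le\mu_kNm_k$. Since $S_0=\tau$ and $S_k=\mu_kS_{k-1}$, induction gives $D_k\le(S_{k-1}+o(1))T$. Therefore

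$$\mathcal B\le\Big(\sum_{k=0}^{K-1}S_k+S_K\frac\rho{\rho-p}+o(1)\Big)T,$$

and the lemma follows from $\mathrm{OPT}\le(1+\varepsilon)\mathrm{LW}$. ∎

We now derive the two bounds of Theorem 5.1. First take $\rho=1$, use $p\le\tau\gamma^{K+1}$, and let $\tau\downarrow1$. For $K\ge1$, this gives

$$\frac1\varepsilon\le\psi_{K-1}(\gamma)+\frac{\gamma^{K(K+1)/2}}{1-\gamma^{K+1}}.\tag{5}$$

Letting $K\to\infty$ proves $\varepsilon\ge1/\psi(\gamma)$.

For the sharp constant, we show that an efficient auction must sell lone queries at nearly their prediction. Apply Lemma 5.3 with $K=0$ and $\rho=\kappa$. It says that a $\tau$-optimal lone bid pays at least $\kappa(1-\varepsilon\tau)$. Hence $U(1)\le U(\tau)\le\tau-\kappa(1-\varepsilon\tau)$. Letting $\tau\downarrow1$ gives

$$U(1)\le1-\kappa(1-\varepsilon)\le\varepsilon.$$

Now let $t<1$, and let $(\pi,p)$ be the outcome of a $t$-optimal lone bid. Since $p\le t\pi$, we have $\varepsilon\ge\pi-p\ge(1-t)\pi$. Thus $p\le\varepsilon/(1-t)$.

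Insert this bound into Lemma 5.3 with $\rho=1$, and again let $\tau\downarrow1$. Whenever $K\ge1$ and $1-\gamma^{K+1}>\varepsilon$, we obtain

$$1\le\varepsilon\Big(\psi_{K-1}(\gamma)+\frac{1-\gamma^{K+1}}{1-\gamma^{K+1}-\varepsilon}\Big).\tag{6}$$

Suppose that, for some $u<c$, there are auctions with $\varepsilon\le u\sqrt\delta$ along a sequence $\gamma\to1$. Take $K=\lfloor c/\sqrt\delta\rfloor$. By Lemma 2.1, inequality (6) eventually applies, and its fraction stays bounded. Its right-hand side is then at most $u\,\Phi(c)+o(1)=u/c+o(1)$, a contradiction. ∎

### 5.1 Uniform bidding

As in [15], we also consider bidders who are restricted to a single deterministic multiplier, so that $b_{i,j}=\mu_iv_{i,j}$. In a pay-your-bid auction we may take $\mu_i\in[0,1]$, because any win with a larger multiplier violates ROS. In this setting the optimal PoA has a closed form for every $\gamma$.

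**Theorem 5.4.** *Under pure uniform bidding, the infimum of the PoA over anonymous monotone pay-your-bid auctions is exactly $1+1/\psi(\gamma)$. It is approached by auctions that have an equilibrium on every instance with $\gamma$-accurate predictions.*

*Proof.* For the lower bound, use the layers of Lemma 5.3 with $\tau=\rho=1$, and let layer $k$ use multiplier $\gamma^k$. Replace the configuration of Lemma 5.2 with a layer $0$ of $N$ bidders who have no budget constraint. Each of them owns $N$ queries shared with layer 1, so $T=N^2$.

For $k\le K$, all participants of a query owned by layer $k$ bid $\gamma^k$. By anonymity, each wins with probability at most $1/(N+1)$. Layer $0$ therefore obtains value $o(T)$, and it already uses the largest multiplier. Every other bidder has a budget equal to its spend. By monotonicity, gaining value would require a larger multiplier, and hence more spend. So the profile is an equilibrium. The last layer pays at most $\gamma^{K+1}$ per lone query, and the accounting of Lemma 5.3 gives (5). Now let $K\to\infty$.

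For the upper bound, use the allocation rule of the ladder auction and charge the winner its bid. This auction is anonymous and monotone. For a bidder with some positive value, $V_i$ is continuous and strictly increasing in $\mu_i$, and $C_i=\mu_iV_i$. So its best response is characterized by $C_i\le B_i$, with equality unless $\mu_i=1$. An equilibrium exists by Brouwer's theorem, applied to the projection of $\mu_i+\min\{1,B_i-C_i\}$ onto $[0,1]$.

In any equilibrium, bidders in $A_{\bar B}$ have $\mu_i=1$. Define the weights as in Section 4, but with $\varepsilon=1/\psi_K(\theta)$. Inequality (3) and Lemma 4.3 remain valid, since they use only $1/\psi_K(\theta)\le\varepsilon\le1$. The winner $i$ of the main branch has the highest score, so

$$\max_{i'}w_{i'}v_{i'}\le\sigma_i\le\begin{cases}(1+\eta)(\varepsilon+w_i)\,b_i&i\in A_B,\\ (1+\eta)\,b_i&i\in A_{\bar B}.\end{cases}$$

The winner pays $b_i$, so this inequality replaces Lemma 4.4. The same summation gives PoA at most $\frac{1+\eta}{1-\eta}\big(1+1/\psi_K(\theta)\big)$. Let $\eta\to0$ and then $K\to\infty$. ∎

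As $\gamma\to0$, this bound tends to $2$, the guarantee that [15] obtains without predictions.

## 6 Discussion

Value predictions suffice to make a per-query auction nearly efficient under budgets, even though they say nothing about the budgets. The gap between a bid and its prediction reveals how constrained the bidder is, and the ladder converts that gap into a priority. Prediction errors limit how finely the gap can be read, which produces the square root.

Several questions remain open. For a fixed $\gamma$ and non-uniform bidding, our bounds $1/\psi(\gamma)$ and $E(\gamma)$ on the excess PoA agree only up to a constant factor, and the exact constant is established only as $\gamma\to1$. Under complete information, Theorem 5.1 does not cover auctions that are neither truthful nor contestable. Such an auction might do better by exploiting what bidders know about one another. Finally, the ladder auction needs a valid bound $\gamma$ on the prediction error, and we have not addressed how its equilibria can be computed or learned.
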